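# Checking a Fuzzy Lagged Co-cluster: The Approximation Threshold Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fuzzy lagged co-cluster, a set of rows follows a common additive pattern, and each entry may be displaced by up to $F$ columns. Shaham, Sarne and Ben-Moshe introduced these clusters and studied how to find them. We ask how well the error of a cluster can be computed when its rows, lags and columns are already known. For $F=0$ this is a linear program. For $F\ge2$ we show that recognizing error zero is NP-complete. For $F=1$ we prove that the approximation threshold is exactly 3. Every smaller ratio is NP-hard, even for matrices with seven distinct entries, and every larger ratio is achieved in quasi-polynomial time. Ratio 9 is achieved in polynomial time, so clusters of error zero are efficiently recognizable when $F=1$.

## 1 Introduction

Objects driven by one process seldom react to it at the same moment. Lagged co-clustering accounts for this by giving each row of a data matrix its own delay [17]. Shaham, Sarne and Ben-Moshe [18] also let the delay vary from entry to entry, by at most $F$ columns. They call the resulting pattern a *fuzzy lagged co-cluster*.

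Even $F=1$ can change the quality of a cluster completely. Consider columns 2 and 5 of

$$\begin{pmatrix}\mathbf 0&7&9&8&\mathbf 4&6\\ 5&\mathbf 1&9&2&9&\mathbf 5\end{pmatrix}.$$

Without fuzziness, the best fit of the form $R_i+C_j$ has maximum error $11/4$. With $F=1$ the bold entries may be used instead, and the error is zero.

The hardness results of [18] concern the selection of rows and columns. We ask about the step that remains after this selection: **given a cluster, how accurately can its error be determined?** The verification and profile computation in [18, Corollary 1 and Remark 3] apply once the displacements are fixed. The tuple that describes a cluster does not contain them, and they must be chosen jointly.

Our main contribution is the following classification of approximation ratios.

| Fuzziness | NP-hard | Achievable |
|---|---|---|
| $F=0$ | – | 1, by linear programming (known) |
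| $F=1$ | every ratio below 3 | every ratio above 3 in quasi-polynomial time; 9 in polynomial time |
| $F\ge2$ | every finite ratio | – |

The central result is the lower bound for $F=1$. The miner of [18] is specified to find clusters of error $w$ and to report clusters of error at most $2w$. Our bound shows that, unless P = NP, no efficient test of candidate clusters separates these two levels.

Section 2 defines the problem and proves the lower bounds. Section 3 gives the algorithms and their analysis. Section 4 discusses earlier work, and Section 5 states what remains open.

## 2 Model

Let $A$ be a rational matrix. A cluster $(I,T,J,F)$ consists of rows $I$, integer lags $T_i$, columns $J$ and a fuzziness $F$.

**Definition 1.** The *window* of a cell $(i,j)\in I\times J$ is
$$W_{ij}=\{A_{i,\,j+T_i+f}:\ -F\le f\le F\}.$$
Indices outside the matrix are omitted, and windows must be nonempty. The *error* of real profiles $R=(R_i)$ and $C=(C_j)$ is
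$$\max_{i,j}\ \operatorname{dist}(R_i+C_j,\,W_{ij}).$$
The error $\varepsilon$ of the cluster is the least error of any profiles.

This is the additive model of [18]. We attach the displacement to the matrix index, as their algorithm does, and minimize over it. Their displayed error formula attaches it to the profile index.

**Observation 1.** Every array of nonempty lists, each of size at most $2F+1$, is the array of windows of a cluster with zero lags.

*Proof.* Pad each list to length $2F+1$ by repetition, and concatenate the lists of each row. Let $J$ consist of the central columns of the blocks. ∎

These windows occupy disjoint columns. The lower bounds below therefore also hold when displacements must preserve the order of columns [18, Subsection 3.4.3].

### 2.1 Hardness Results

**Theorem 1.** For every fixed $F\ge2$, deciding whether $\varepsilon=0$ is NP-complete.

*Proof.* A choice of one entry per window is a certificate. For hardness, take a graph and create a row and a column for each vertex. Put $W_{vv}=\{0\}$. For $u\ne v$, put $W_{uv}=\{\pm1,\pm2\}$ if $uv$ is an edge, and $W_{uv}=\{0,\pm1,\pm2\}$ otherwise. Profiles have error zero exactly when $R_v=-C_v$ for all $v$ and $v\mapsto C_v-\min_u C_u$ is a proper coloring with colors $0,1,2$. ∎

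**Theorem 2.** Let $F=1$ and fix $0<\delta<1$. It is NP-hard to distinguish $\varepsilon\le\frac12$ from $\varepsilon>\frac32-\delta$, even when all lags are zero and all entries lie in $\{-3,\dots,3\}$.

*Proof.* We reduce from Label Cover. An instance is a bipartite graph with a finite label set $\Omega_v$ at each vertex and a binary constraint on each edge. The PCP theorem [1] and parallel repetition [16] give a constant $\kappa>0$ with the following property. For every fixed $h\geq 1$, among instances with all $|\Omega_v|\le7^h$, it is NP-hard to distinguish those in which some labeling satisfies every edge from those in which no labeling satisfies more than a $2^{-\kappa h}$ fraction.

After constructing the windows, we show that profiles of small error define a family of "heavy" label sets at each vertex. We then find a heavy set of logarithmic size and decode a labeling from it.

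**Construction.** For $k\in\{-2,-1,0,1,2,4\}$, let $\Lambda_k$ consist of the integers in $[-3,3]$ that have the parity of $k$ and differ from $k$:

$$\begin{aligned}
\Lambda_{-2}&=\{0,2\},&\Lambda_{-1}&=\{-3,1,3\},&\Lambda_0&=\{-2,2\},\\
\Lambda_1&=\{-3,-1,3\},&\Lambda_2&=\{-2,0\},&\Lambda_4&=\{-2,0,2\}.
\end{aligned}$$

Put $M=\lfloor54/\delta\rfloor+1$ and $N=10M^2$. Fix an $N\times N$ array $\chi$ over the six indices $k$ in which every $10M\times10M$ subarray contains all six. A random array fails with probability at most $6\cdot4^N(5/6)^{10N}<1$, so $\chi$ exists. It depends only on $\delta$.

Call $s\in\Omega_u$ and $t\in\Omega_v$ *compatible* if either $u=v$ and $s=t$, or $u\ne v$ and they satisfy all constraints between $u$ and $v$. In particular, labels of distinct nonadjacent vertices are always compatible.

Create $N$ rows for each pair $(u,x)$ with $x\in\{0,1,2\}^{\Omega_u}$. Create $N$ columns for each pair $(v,y)$ with $y\in\{0,1,2,3\}^{\Omega_v}$. Suppressing the vertices in the notation, let
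$$D(x,y)=\{y_t-x_s:\ s,t\text{ compatible}\}\subseteq\{-2,\dots,3\}.$$
Consider the cell of the $i$-th copy of $x$ and the $j$-th copy of $y$, and let $k=\chi(i,j)$. Its window is $\Lambda_k$ if $k,k+1\notin D(x,y)$, and $\Lambda_4$ otherwise. Observation 1 turns these windows into a cluster, of polynomial size for fixed $\delta$ and $h$.

**Satisfiable instances.** Let the labeling $\lambda$ satisfy every edge. Give the copies of $(u,x)$ the value $R=-x_{\lambda(u)}$, and the copies of $(v,y)$ the value $C=y_{\lambda(v)}-\frac12$. In each cell, $R+C=d-\frac12$ for some $d\in D(x,y)$. If the window is $\Lambda_k$, then neither $d$ nor $d-1$ equals $k$. Both lie in $[-3,3]$, and one has the parity of $k$. Hence $\varepsilon\le\frac12$.

**Consequences of small error.** Now suppose some profiles have error at most $\frac32-\delta$. Shift $R$ and $C$ in opposite directions so that one $R_i$ is zero. All profile values then lie in $[-9,9]$. Round them toward zero to multiples of $\delta/3$. They now belong to a set of at most $M$ numbers, and the error is strictly below $\frac32$.

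Let $-r(x)$ be a most frequent value among the copies of row $x$. Let $c(y)-\frac12$ be a most frequent value among the copies of column $y$. Each is taken by at least $10M$ copies, and all six indices of $\chi$ occur between these copies. Therefore $c(y)-r(x)-\frac12$ is at distance less than $\frac32$ from $\Lambda_k$ whenever $k,k+1\notin D(x,y)$.

Writing $\Delta=c(y)-r(x)$ and $D=D(x,y)$, we obtain the only rules used below.

- **(R1)** Always $\Delta>-3$.
- **(R2)** If $-2,-1\notin D$, then $\Delta>-1$. If $2,3\notin D$, then $\Delta<2$.
- **(R3)** If $k\in\{-1,0,1\}$ and $k,k+1\notin D$, then $\Delta\notin[k,k+1]$.

For $U\subseteq\Omega_u$, write $\bar U=\Omega_u\setminus U$, $r_U=r(2\cdot\mathbf 1_U)$ and $c_U=c(3\cdot\mathbf 1_U)$. The row $2\cdot\mathbf 1_{\bar U}$ and the column $3\cdot\mathbf 1_U$ have $D\subseteq\{-2,3\}$. By (R3), exactly one of the following holds:
$$c_U>r_{\bar U}+2\quad(U\text{ is \emph{heavy}}),\qquad\qquad c_U<r_{\bar U}-1\quad(U\text{ is \emph{light}}).$$

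**Lemma 1.**

(a) Exactly one of $U$ and $\bar U$ is heavy.

(b) If $U\subseteq\Omega_u$ and $V\subseteq\Omega_v$ are heavy, then some $s\in U$ and $t\in V$ are compatible.

(c) If $U$ is light, and a column $y$ equals 3 on $U$ and is at most 1 on $\bar U$, then $c(y)<r_{\bar U}$.

*Proof.* (a) Rule (R2) gives $r_U-1<c_U<r_U+2$. Thus $r_U>r_{\bar U}$ when $U$ is heavy, and $r_U<r_{\bar U}$ when $U$ is light.

(b) Suppose no such pair exists. Then the row $2\cdot\mathbf 1_{\bar V}$ and the column $3\cdot\mathbf 1_U$ have $D\subseteq\{-2,0,1\}$. By (R2), $r_{\bar U}+2<c_U<r_{\bar V}+2$. Exchanging $U$ and $V$ gives the opposite inequality.

(c) Against the row $2\cdot\mathbf 1_U$, the column $y$ has $D\subseteq\{0,1\}$. Hence $c(y)<r_U+2<r_{\bar U}+2$. Against $2\cdot\mathbf 1_{\bar U}$ it has $D\subseteq\{-2,-1,3\}$, so $c(y)-r_{\bar U}\notin[0,2]$. ∎

**Small heavy sets.** Fix a vertex with label set $\Omega$. A *pivot* $(P,q,Q)$ is an ordered partition $\Omega=P\cup\{q\}\cup Q$ in which $P$ and $Q$ are both light. Write $[i,j,k]$ for the vector equal to $i$ on $P$, to $j$ at $q$, and to $k$ on $Q$. The *type* of the pivot is
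$$\big(r[0,1,2],\ r[2,1,0],\ c[3,0,1],\ c[1,0,3]\big).$$
There are at most $M^4$ types.

**Lemma 2.** No two pivots $(P,q,Q)$ and $(P',q',Q')$ of the same type satisfy both $q'\in Q$ and $q\in P'$.

*Proof.* Suppose two such pivots exist. It suffices to derive
$$r_{\overline{P'}}<r_{\overline Q}.\tag{1}$$
Indeed, the reversed pivots $(Q',q',P')$ and $(Q,q,P)$, in this order, satisfy the same hypotheses. For them, (1) is the opposite inequality.

Partition $\Omega$ into the six sets
$$P\cap Q',\quad P\cap P',\quad\{q\},\quad\{q'\},\quad Q\cap Q',\quad Q\cap P'.$$
A string of six digits denotes the vector with those values on these sets. Equality of types gives
$$\varphi:=r(001222)=r(200120),\qquad\eta:=c(330111)=c(133013).$$
Also put
$$a=r_{\overline Q}=r(222000),\qquad a'=r_{\overline{P'}}=r(200220),\qquad\xi=r(122000),$$
$$\gamma=c(011333),\qquad\zeta=c(300220),\qquad\theta=c(222000).$$
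Rules (R2) and (R3) give the following table. An empty part of the partition can only make $D$ smaller.

| Line | Column | Row | $D$ is contained in | Conclusion |
|---|---|---|---|---|
| 1 | 011333 | 001222 | $\{0,1\}$ | $\gamma-\varphi>-1$ |
| 2 | 011333 | 200120 | $\{-2,1,2,3\}$ | $\gamma-\varphi\notin[-1,0]$ |
| 3 | 300220 | 200120 | $\{0,1\}$ | $\zeta-\varphi<2$ |
| 4 | 300220 | 001222 | $\{-2,-1,0,3\}$ | $\zeta-\varphi\notin[1,2]$ |
| 5 | 300220 | 200220 | $\{0,1\}$ | $\zeta-a'>-1$ |
| 6 | 133013 | 200120 | $\{-1,3\}$ | $\eta-\varphi\notin[0,2]$ |
| 7 | 133013 | 122000 | $\{0,1,3\}$ | $\eta-\xi>-1$ |
| 8 | 330111 | 122000 | $\{-2,1,2\}$ | $\eta-\xi\notin[-1,0]$ |
| 9 | 011333 | 122000 | $\{-1,3\}$ | $\gamma-\xi\notin[0,2]$ |
| 10 | 222000 | 222000 | $\{0\}$ | $\theta-a>-1$ |
| 11 | 222000 | 122000 | $\{0,1\}$ | $\theta-\xi<2$ |
| 12 | 000333 | 122000 | $\{-2,-1,3\}$ | $c_Q-\xi\notin[0,2]$ |
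| 13 | 011333 | 200220 | $\{-2,1,3\}$ | $\gamma-a'\notin[-1,0]$ |

Lemma 1(c) applies to the light set $Q$ with column 011333, and to the light set $P'$ with column 133013. It gives $\gamma<a$ and $\eta<a'$.

Lines 1 and 2 give $\varphi<\gamma$. Lines 3–5 give $a'-1<\zeta<\varphi+1$. Thus $\eta<a'<\varphi+2$, and line 6 forces $\eta<\varphi$. Lines 7 and 8 give $\xi<\eta$. Altogether $\xi<\gamma$, which line 9 strengthens to
$$\xi+2<\gamma.$$
Since $Q$ is light, lines 10 and 11 give $c_Q<a-1<\theta<\xi+2$. Line 12 then forces $c_Q<\xi$. By (R1),
$$a'<c_Q+3<\xi+3<\gamma+1.$$
Line 13 now forces $a'<\gamma$. Hence $a'<a$, which is (1). ∎

**Lemma 3.** Some heavy set has at most $M^4(\log_2|\Omega|+1)$ elements.

*Proof.* Maintain disjoint sets $P_0$ and $Q_0$, initially empty. Call a pivot $(P,q,Q)$ *alive* if $P_0\subseteq P$ and $Q_0\subseteq Q$. Fix a type, and let $X$ be the set of middle elements of the alive pivots of this type. While $X\neq\emptyset$, take one such pivot $(P,q,Q)$ and proceed as follows.

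- If $|X\cap P|\le|X\cap Q|$, add $q$ to $P_0$. Any pivot $(P',q',Q')$ of this type that stays alive has $q\in P'$. So $q'\ne q$, and Lemma 2 gives $q'\notin Q$. The new $X$ is contained in $X\cap P$.
- Otherwise, add $q$ to $Q_0$. Lemma 2, with the two pivots exchanged, shows that the new $X$ is contained in $X\cap Q$.

Each step at least halves $|X|$, so at most $\log_2|\Omega|+1$ steps eliminate the type. Treat all types in turn. Then no pivot is alive, and $|P_0|+|Q_0|$ satisfies the stated bound.

Suppose $P_0$ and $Q_0$ are both light. Then $\overline{Q_0}$ is heavy and contains $P_0$. Pass from $P_0$ to $\overline{Q_0}$ by adding one element at a time. At some step a light set $P$ becomes a heavy set $P\cup\{q\}$. The complement of $P\cup\{q\}$ is light and contains $Q_0$. This is an alive pivot, a contradiction. So $P_0$ or $Q_0$ is heavy. ∎

**Decoding.** At each vertex take a heavy set of size at most $M^4(3h+1)$. It is nonempty by Lemma 1(b). Choose a label from it uniformly, independently for each vertex. By Lemma 1(b), each edge is satisfied with probability at least $M^{-8}(3h+1)^{-2}$.

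Since $M$ does not depend on $h$, we can fix $h$ so that this exceeds $2^{-\kappa h}$. Negative instances of Label Cover therefore have $\varepsilon>\frac32-\delta$. This proves Theorem 2. ∎

**Corollary 1.** Fix $F\ge1$. Unless P = NP, no polynomial-time test, given a cluster and a number $w$, accepts whenever $\varepsilon\le w$ and rejects whenever $\varepsilon>2w$.

*Proof.* Take $w=\delta=\frac12$ in Theorem 2. Observation 1 realizes the same windows for every $F\ge1$. ∎

**Remark 1.** Theorem 2 also holds when the cluster is the whole matrix. Write each list as $(\ell_1,\ell_2,\ell_3)$ with $\ell_2\in\{-2,-1,0,1\}$, which is possible for all six lists. Let $s=0$ if $\ell_2<0$ and $s=-1$ otherwise, and put $s'=-1-s$. Replace the block by $(s',s,\ell_1,\ell_2,\ell_3,s,s')$, and let $J$ contain every column.

The old windows are still present, so negative instances keep their bound. Each new window contains $\{-1,0\}$, $\{-2,0\}$ or $\{-1,1\}$. With $C_j=\frac12$, it therefore has error at most $\frac12$ for every $R_i\in\{0,-1,-2\}$.

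## 3 The Median Algorithm

We now match Theorem 2. Throughout this section $F=1$. The rows of the cluster are numbered $1,\dots,m$ and its columns $1,\dots,n$, with $m,n\ge2$. Sort each window as $\ell^-_{ij}\le\ell^0_{ij}\le\ell^+_{ij}$, repeating entries if necessary.

### 3.1 The Algorithm

The algorithm uses two polynomial-time routines, each with a tolerance $t$.

**Fit** receives a profile $C'$ and seeks $R'$ such that $(R',C')$ has error at most $t$. The rows are independent. If row $i$ has a feasible value, its smallest feasible value is one of the $3n$ numbers $\ell-C'_j-t$ with $\ell\in W_{ij}$. The routine tests these numbers. It also applies with rows and columns exchanged.

**Choose** receives two candidate values for every row and every column. It seeks a selection of error at most $t$. Each cell forbids some pairs of candidates, so this is an instance of 2-SAT.

The triangle inequality gives the following.

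**Observation 2.** Let $(R,C)$ have error at most $w$, and let $t=w+2\rho$. Fit succeeds if $|C'_j-C_j|\le2\rho$ for all $j$. Choose succeeds if every $R_i$ and every $C_j$ is within $\rho$ of one of its candidates.

The input includes a target error $w\ge0$ and an accuracy $0<\delta\le1$. Put $\hat w=(1+\delta)w$.

**Definition 2.** A set $S$ of columns with assigned values $C_j$ *discriminates* row $i$ if some $j,s\in S$ satisfy
$$C_j-C_s>\ell^0_{ij}-\ell^0_{is}+2\hat w.$$
For one such pair, the *candidates* of row $i$ are $\ell^+_{ij}-C_j$ and $\ell^-_{is}-C_s$. A set of rows discriminates a column in the same way, after transposing.

For a nonempty set $U$ of rows, let $\mu_j(U)$ be the lower median of the numbers $\ell^0_{ij}-\ell^0_{i1}$, $i\in U$.

Assigned values are *admissible* if:

- $R_1=0$;
- each assigned $C_j$ is within $\hat w$ of $W_{1j}$;
- each assigned $R_i$ is within $\hat w$ of $W_{i1}-C_1$;
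- when $w>0$, all assigned values are multiples of $\delta w$.

**Algorithm 1.** Enumerate all column sets $S\ni1$ with $|S|\le\log_2m+2$, all row sets $S'\ni1$ with $|S'|\le\log_2n+2$, and all admissible values on them. For each choice, do the following with tolerance $3\hat w$.

1. Let $U$ be the set of rows not discriminated by $S$. If $U\ne\emptyset$, run Fit on $C'_j=C_1+\mu_j(U)$.
2. Perform step 1 on the transposed array, using $S'$.
3. If all rows and all columns are discriminated, run Choose on their candidates.

Return the first profiles found. If none are found, report failure.

### 3.2 Run-time

Each assigned value has $O(1/\delta)$ admissible choices once $C_1$ is fixed, and so does $C_1$. The number of iterations is therefore
$$(n/\delta)^{O(\log m)}\,(m/\delta)^{O(\log n)}.$$
Each takes polynomial time. The target $w$ need not be known in advance.

**Observation 3.** Suppose a procedure either fails or returns profiles of error at most $\alpha w$, and never fails when $\varepsilon\le w$. Then polynomially many calls yield profiles of error at most $\alpha\varepsilon$.

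*Proof.* Scale the entries to integers. Once an entry is chosen from each window, the condition "error at most $w$" is a system of difference constraints in $R_i$ and $-C_j$. It is feasible exactly when its constraint graph has no negative simple cycle. Such a cycle has weight $z+kw$, with $z$ an integer and $k\le m+n$. Hence $\varepsilon$ is a multiple of $\tau=1/(m+n)!$. Also $\varepsilon\le\max|A_{ij}|$.

Regard $-\tau$ as a failure and bisect over the multiples of $\tau$, keeping a failure at the lower end and a success at the upper end. This finds a success at some $w$ and a failure at $w-\tau$. Then $\varepsilon>w-\tau$, so $\varepsilon\ge w$. ∎

### 3.3 Sub-optimality of the Median Algorithm

**Theorem 3.** Let $F=1$ and $0<\delta\le1$. Profiles of error at most $3(1+\delta)\varepsilon$ can be computed deterministically in time $(mn/\delta)^{O(\log mn)}$ times a polynomial in the input length.

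*Proof.* By Observation 3, it suffices to show that Algorithm 1 succeeds when $\varepsilon\le w$. Take optimal profiles with $R_1=0$. If $w>0$, round each value to the nearest multiple of $\delta w$. The resulting profiles $(R,C)$ have error at most $\hat w$, and their values are admissible. We consider the iterations that assign these values.

**Lemma 4.** If row $i$ is discriminated, then $R_i$ is within $\hat w$ of one of its candidates.

*Proof.* Definition 2 gives
$$(R_i+C_j-\ell^0_{ij})-(R_i+C_s-\ell^0_{is})>2\hat w.$$
So the first bracket exceeds $\hat w$, or the second is below $-\hat w$. In the first case, only the entry $\ell^+_{ij}$ of $W_{ij}$ can be within $\hat w$ of $R_i+C_j$. In the second case, only the entry $\ell^-_{is}$ of $W_{is}$ can be within $\hat w$ of $R_i+C_s$. ∎

**Lemma 5.** There is a set $S\ni1$ of at most $\log_2m+2$ columns whose set $U$ of undiscriminated rows either is empty or satisfies
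$$|C_j-C_1-\mu_j(U)|\le2\hat w\quad\text{for all }j.\tag{2}$$

*Proof.* Start with $S=\{1\}$. While $U\ne\emptyset$ and some column $j$ violates (2), add $j$ to $S$.

If $C_j-C_1>\mu_j(U)+2\hat w$, the pair $(j,1)$ discriminates every row with $\ell^0_{ij}-\ell^0_{i1}\le\mu_j(U)$. If $C_j-C_1<\mu_j(U)-2\hat w$, the pair $(1,j)$ discriminates every row with $\ell^0_{ij}-\ell^0_{i1}\ge\mu_j(U)$. In both cases at least half of $U$ is removed. There are therefore at most $\log_2m+1$ additions. ∎

Take $S$ from Lemma 5, and $S'$ from its transposed version. If either set leaves something undiscriminated, then (2) or its transpose holds. In that case Fit succeeds, by Observation 2 with error bound $\hat w$ and $\rho=\hat w$. Otherwise Lemma 4 applies to every row and every column, and Choose succeeds. This proves Theorem 3. ∎

**Corollary 2.** For $F=1$, approximating $\varepsilon$ is NP-hard for every constant ratio below 3. It is not NP-hard for any constant ratio above 3, unless all of NP can be solved in quasi-polynomial time.

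### 3.4 Extension: Polynomial Run-time

The enumeration of $S$ and $S'$ can be avoided at the price of a larger ratio.

**Theorem 4.** For $F=1$, profiles of error at most $9\varepsilon$ can be computed in deterministic polynomial time. In particular, deciding whether $\varepsilon=0$ is in P.

*Proof.* We again use Observation 3. Let $(R,C)$ have error at most $w$, and fix an entry witnessing this in each window. Increase all $R_i$ equally until some cell $(p,s)$ with witness $\ell$ has $R_p+C_s=\ell+w$. Then normalize so that $R_p=0$. By trying at most $3mn$ possibilities, we may assume that $p$, $s$ and $C_s$ are known.

The *labels* of row $i$ are the elements of $W_{is}-C_s$. The labels of column $j$ are the elements of $W_{pj}$. Every profile value is within $w$ of one of its labels; fix one and call it *correct*. A row label and a column label *agree* if their sum is within $3w$ of their cell's window. Correct labels agree.

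Divide the sorted labels of each row and column into *groups*, cutting at gaps greater than $6w$. A row is *wide* if it has three groups. A wide row *survives* a group $B$ of a column if each of its labels agrees with some label in $B$.

**Lemma 6.** A wide row survives at most one group of each column.

*Proof.* Let its labels be $a_1<a_2<a_3$, and suppose it survives two groups $B<B'$. One of these is a singleton. If $B=\{b\}$, choose $b'\in B'$ agreeing with $a_3$. The four numbers
$$a_1+b,\quad a_2+b,\quad a_3+b,\quad a_3+b'$$
are pairwise more than $6w$ apart. Yet each is within $3w$ of a window with at most three entries, which is impossible. If $B'=\{b'\}$, choose $b\in B$ agreeing with $a_1$, and use $a_1+b$, $a_1+b'$, $a_2+b'$, $a_3+b'$. ∎

Build a tree whose root holds all wide rows. A node at depth $j-1<n$ that holds a row has one child for each group of column $j$. That child holds those of the parent's rows that survive the group. On this branch, each of the parent's other rows deletes a label that agrees with nothing in the group.

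By Lemma 6, nodes at the same depth hold disjoint sets of rows. The tree therefore has at most $3mn+1$ nodes. Consider the branch that always takes the group of the correct column label. It deletes no correct row label. There are two cases at its leaf.

- *The leaf holds a row.* Then it has depth $n$, and so specifies the correct group of every column. A group has diameter at most $12w$, so its midpoint is within $7w$ of $C_j$. Fit succeeds on these midpoints with tolerance $9w$.
- *The leaf holds no row.* Then every wide row has at most two labels left. Any other row with three labels has two at distance at most $6w$; replace these by their midpoint. Every row now has at most two candidates, and one is within $4w$ of $R_i$.

Build the analogous tree for the transposed array, with the same original labels. If the correct leaves of both trees fall in the second case, Choose succeeds with tolerance $9w$, by Observation 2 with $\rho=4w$. Trying all leaves and all pairs of leaves takes polynomial time. This proves Theorem 4. ∎

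## 4 Related Work

Additive co-clusters were popularized by Cheng and Church [6]. Melkman and Shaham [14] studied their maximum-norm error, using a discrete form of the Diliberto–Straus method [10]. Lags were added in [17] and fuzziness in [18]. These works use discriminating sets of logarithmic size, as does [15], to decide which rows belong to a cluster. Definition 2 borrows the name for sets that narrow down the offset of a row. We know of no earlier approximation bounds for the error of a given fuzzy cluster.

Several neighboring problems are known to be hard. Bulteau et al. [5] treat the partition of a matrix into nearly constant blocks under the maximum norm. Gillis and Shitov [12] prove that rank-one approximation in this norm is NP-complete in general and polynomial for nonnegative matrices. Their hardness comes from unknown signs. The multiplicative form of our model is positive, and its hardness comes from the displacements.

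Our problem is a system of difference constraints with unions of intervals, a class studied in [9, 8]. Theorem 1 adapts the standard encoding of graph coloring in such systems. The case $F=1$ is special because every row–column pair is constrained, by at most three intervals of a common length.

The algorithms follow a principle of Feder and Hell [11]: when all pairs are constrained, a logarithmic number of guesses can shrink the domains until 2-SAT applies. Cygan et al. [7] obtained polynomial time for one prominent problem of that kind. Our variables are real, and Lemmas 4–6 supply the required shrinking.

Theorem 2 follows the fixing-set method for promise constraint satisfaction, developed by Austrin, Guruswami and Håstad [2], Brakensiek and Guruswami [4], and Barto et al. [3]; see also [13]. Heavy sets play the role of fixing sets. The halving in Lemma 3 is modeled on Yannakakis's protocol for clique versus independent set [19]. The new ingredients are the encoding by six windows and Lemma 2, which makes this halving possible.

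## 5 Discussion, Conclusions and Future Work

Fuzziness creates a computational difficulty that persists after a cluster has been found. With a displacement of two columns, even a perfect cluster is hard to recognize. With a displacement of one column, perfect clusters are recognizable in polynomial time, and the NP-hardness threshold for the error is exactly 3. A miner can make its output easy to check by reporting the two profiles with each cluster.

Two questions remain. First, our ratios close to 3 take quasi-polynomial time, and we do not know whether polynomial time suffices. The best polynomial-time ratio lies between 3 and 9, assuming P ≠ NP. Second, our algorithms treat the windows independently, as Definition 1 permits. If overlapping windows must be used in an order-preserving way, Theorems 1 and 2 still apply, but we have no matching algorithm.

## References

1. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
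2. P. Austrin, V. Guruswami, J. Håstad. (2+ε)-Sat is NP-hard. *SIAM J. Comput.*, 2017.
3. L. Barto, J. Bulín, A. Krokhin, J. Opršal. Algebraic approach to promise constraint satisfaction. *J. ACM*, 2021. arXiv:1811.00970.
4. J. Brakensiek, V. Guruswami. Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. *SIAM J. Comput.*, 2021. arXiv:1704.01937.
5. L. Bulteau, V. Froese, S. Hartung, R. Niedermeier. Co-clustering under the maximum norm. arXiv:1512.05693.
6. Y. Cheng, G. Church. Biclustering of expression data. *ISMB*, 2000.
7. M. Cygan, M. Pilipczuk, M. Pilipczuk, J. O. Wojtaszczyk. The stubborn problem is stubborn no more. *SODA*, 2011.
8. K. Dabrowski, P. Jonsson, S. Ordyniak, G. Osipov. Algorithms and complexity of difference logic. arXiv:2402.03273.
9. R. Dechter, I. Meiri, J. Pearl. Temporal constraint networks. *Artificial Intelligence*, 1991.
10. S. Diliberto, E. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific J. Math.*, 1951.
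11. T. Feder, P. Hell. Full constraint satisfaction problems. *SIAM J. Comput.*, 2006.
12. N. Gillis, Y. Shitov. Low-rank matrix approximation in the infinity norm. arXiv:1706.00078.
13. M. Ficak, M. Kozik, M. Olšák, S. Stankiewicz. Dichotomy for symmetric Boolean PCSPs. *ICALP*, 2019. arXiv:1904.12424.
14. A. Melkman, E. Shaham. Sleeved coclustering. *KDD*, 2004.
15. C. Procopiuc, M. Jones, P. Agarwal, T. Murali. A Monte Carlo algorithm for fast projective clustering. *SIGMOD*, 2002.
16. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
17. E. Shaham, D. Sarne, B. Ben-Moshe. Sleeved co-clustering of lagged data. *Knowledge and Information Systems*, 2012.
18. E. Shaham, D. Sarne, B. Ben-Moshe. Co-clustering of fuzzy lagged data. *Knowledge and Information Systems*, doi:10.1007/s10115-014-0758-7. arXiv:1402.1500.
19. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.
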